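# Approximately greedy metric online matchings with random arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online metric minimum bipartite matching with $n$ servers and $n$ requests under the constraint that each request pays, in expectation, at most $\alpha$ times its distance to the nearest unmatched server. For random arrival order, the best competitive ratio has a sharp threshold at $\alpha=2$. It is $\Theta(\log n)$ for fixed $\alpha>2$, it is $O(\log^{3/2}n)$ for $\alpha=2$, and it is $n^{\Theta((2-\alpha)^2)}$ for fixed $1\le\alpha<2$. If the constraint must hold with probability one, there is no threshold: for fixed $\alpha\ge 1$ the best ratio lies between $n^{\Omega(1/(\alpha\log 2\alpha))}$ and $O(n^{1/\alpha})$. Both polynomial lower bounds hold on the real line.

*Keywords:* Random arrival, Matching, Approximately greedy algorithm, Threshold

## 1. Introduction

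An instance of metric minimum online matching consists of $n$ servers and $n$ requests in a metric space $(X,d)$, where several of them may share a point. The servers are known from the start. The requests $r_1,\dots,r_n$ are revealed in turn, and each $r_j$ must be permanently assigned a free server $s(r_j)$ on arrival. The cost $\sum_j d(r_j,s(r_j))$ is compared with the cost $\mathsf{OPT}$ of a cheapest perfect matching. In the random order model, an adversary chooses the points and the arrival order is uniformly random. The competitive ratio is the supremum of the expected cost divided by $\mathsf{OPT}$.

The optimal ratio in this model is $\Theta(\log n)$ [6,13]. Gairing and Klimm [8] pointed out that the known optimal algorithms may send a request past a closer free server, which gives a customer reason to refuse the offer or to misreport her location. They therefore analyzed the greedy algorithm, which always picks a nearest free server, and placed its ratio between $n^{0.292}$ and $n$. Charikar et al. [5] recently raised the lower bound to $\Omega(n/\sqrt{\log n})$.

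So giving every request its best option is expensive. We ask how much each request has to concede before the total cost becomes small.

Let $\delta_j$ be the distance from $r_j$ to the nearest server that is free when $r_j$ arrives. For $\alpha\ge1$, we call an online algorithm *$\alpha$-greedy* if, for every request sequence and every $j$,
$$
\mathbf E\big[d(r_j,s(r_j)) \,\big|\, s(r_1),\dots,s(r_{j-1})\big]\le\alpha\,\delta_j .
$$
The expectation is over the algorithm's random choices only. Under such an algorithm, a request cannot lower its expected cost by more than a factor of $\alpha$ by misreporting or by picking a server itself. We call the algorithm *strictly $\alpha$-greedy* if $d(r_j,s(r_j))\le\alpha\delta_j$ always holds. For deterministic algorithms the two notions coincide.

### 1.1. Our results

We show that, for fixed $\alpha$ in the random order model, an $\alpha$-greedy algorithm with polylogarithmic competitive ratio exists if and only if $\alpha\ge2$.

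For $\alpha>2$, *every* online algorithm can be made $\alpha$-greedy while its expected cost grows by a factor of at most $\alpha/(\alpha-2)$, in any metric space and for any arrival order (Theorem 1). For fixed $\alpha>2$ and random arrivals, this gives the optimal ratio $\Theta(\log n)$.

For $\alpha=2$ and random arrivals, we obtain the ratio $O(\log^{3/2}n)$. For fixed $1\le\alpha<2$ we obtain $O(n^{\gamma(\alpha)})$, where
$$
\gamma(\alpha)=\big(\sqrt\alpha-\sqrt{2\alpha-2}\big)^2
$$
(Theorem 2). For example, $\gamma(1)=1$, $\gamma(1.1)\approx0.36$ and $\gamma(1.5)\approx0.05$. In general $(2-\alpha)^2/8\le\gamma(\alpha)\le(2-\alpha)^2$. This exponent is optimal up to an absolute constant factor throughout $1\le\alpha<2$, even on the line (Theorem 5).

Randomization is essential for the threshold. For random arrivals we give a deterministic strictly $\alpha$-greedy algorithm with ratio $O(\alpha n^{1/\alpha})$ (Theorem 3), and we show that every strictly $\alpha$-greedy algorithm has ratio $\Omega(n^{1/(3\alpha\ln 5\alpha)})$ on the line (Theorem 4). Under the strict requirement, $\alpha=\ln n$ therefore suffices for a logarithmic ratio, and $\alpha=\Omega(\log n/(\log\log n)^2)$ is necessary for a polylogarithmic one.

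Three gaps remain: the constant in the exponent for $\alpha<2$, a factor $\sqrt{\log n}$ at $\alpha=2$, and a factor $\log\alpha$ in the exponent for strict algorithms.

### 1.2. Related work

For adversarial arrivals, Kalyanasundaram and Pruhs [11] and Khuller et al. [12] showed that the optimal deterministic ratio is $2n-1$, whereas the ratio of the greedy algorithm is exponential. Bansal et al. [3] gave a randomized $O(\log^2n)$-competitive algorithm. For random arrivals, Raghvendra [13] obtained the ratio $2H_n-1+o(1)$, where $H_n$ is the $n$th harmonic number, and showed that it is optimal. Duppala et al. [6] proved a logarithmic lower bound for randomized algorithms already on the uniform metric.

Greedy matching in random order is also known as random serial dictatorship, and Caragiannis et al. [4] proved the same bounds as [8] in that language. To our knowledge, the linear bound of [4,8] was the best guarantee in general metrics for an algorithm known to be $\alpha$-greedy for some constant $\alpha$. Charikar et al. [5] obtain sublinear ratios with mechanisms that see the rankings of all agents in advance.

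Two earlier results are closest to ours. The first is the Harmonic algorithm of Gupta and Lewi [9] for the line, which picks one of the two neighboring free servers with probability inversely proportional to its distance. The expected distance is the harmonic mean of the two distances, so the algorithm is $2$-greedy. Its competitive ratio is logarithmic in the aspect ratio of the servers. The second is the offline trade-off of Emek et al. [7]. They consider metric matchings in which a pair deviates only if both partners gain a factor of more than $\alpha$, and show that the price of stability is $\Theta(n^{\log_2(1+1/(2\alpha))})$. A different way to deal with selfish requests is to charge money for servers, see Arndt et al. [2].

We use several known ideas. A matching between simulated and actual free servers is maintained in [1,9]. Averaging over disjoint alternating paths comes from [8,13], and the selection rule in Theorem 3 is modeled on the net cost of [13]. Our lower bound instances are variants of the exponentially growing groups of [4,8], and Theorem 4 follows the argument of [8]. Theorem 5 needs a different analysis.

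## 2. Upper bounds on the performance of approximately greedy algorithms

The randomized bounds rest on a lottery between two servers. One is a nearest server, at distance $\delta$, and using it may add $\delta$ to a potential. The other is at distance at most $\ell\ge\delta$, and using it removes roughly $\ell$ from the potential. We take the second as often as the constraint permits.

**Lemma 1.** *Let $0\le\delta\le\ell$. Let $q=1$ if $\ell\le\alpha\delta$, and $q=(\alpha-1)\delta/(\ell-\delta)$ otherwise. Put*
$$f=(1-q)\delta+q\ell,\qquad g=(1-q)\delta-q\ell .$$
*Then $q\in[0,1]$ and $f\le\alpha\delta$. Moreover,*

*(a) $g\le-(1-2/\alpha)f$ if $\alpha>2$,*

*(b) $g\le\gamma(\alpha)\ell$ if $1\le\alpha\le2$,*

*(c) $g\le-\delta^2/\ell$ if $\alpha=2$, where $0/0=0$.*

**Proof.** If $\ell\le\alpha\delta$, then $f=\ell$ and $g=-\ell$, and all statements hold. Otherwise $0\le q<1$, $f=\alpha\delta$ and $g=2(1-q)\delta-\alpha\delta$. This gives (a). For $\alpha=2$ it gives $g=-2\delta^2/(\ell-\delta)$, and hence (c). Finally, with $x=\delta/\ell<1$,
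$$
\frac g\ell=x-\frac{(\alpha-1)x(1+x)}{1-x}=3\alpha-2-\alpha(1-x)-\frac{2\alpha-2}{1-x}. \tag{1}
$$
By the AM–GM inequality, this is at most $3\alpha-2-2\sqrt{\alpha(2\alpha-2)}=\gamma(\alpha)$. □

Above the threshold, no assumption on the arrival order is needed.

**Theorem 1.** *Let $\alpha>2$. For every online algorithm $A$ there is an $\alpha$-greedy algorithm $B$ whose expected cost on every request sequence is at most $\alpha/(\alpha-2)$ times that of $A$.*

**Proof.** Algorithm $B$ simulates $A$. It keeps a perfect matching between the servers that are free for $A$ and those that are free for $B$, starting with the identity. Let $\Phi$ be the cost of this matching.

Suppose that $A$ assigns the current request $r$ to $s$, and let $t$ be the partner of $s$. Put $a=d(r,s)$ and $\ell=a+d(s,t)$. Let $t'$ be a nearest server that is free for $B$, and let $\delta=d(r,t')$. Then $\delta\le d(r,t)\le\ell$, so Lemma 1 applies.

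With probability $q$, algorithm $B$ assigns $r$ to $t$ and deletes the pair $(s,t)$. This changes $\Phi$ by $a-\ell$.

With probability $1-q$, it assigns $r$ to $t'$. If $t'=t$, it again deletes $(s,t)$. Otherwise it replaces $(s,t)$ and the pair $(s',t')$ containing $t'$ by $(s',t)$. Since $d(s',t)\le d(s',t')+\delta+\ell$, the potential grows by at most $a+\delta$ in either case.

The expected cost of $r$ is at most $f\le\alpha\delta$, so $B$ is $\alpha$-greedy. The expected change of $\Phi$ is at most $a+g\le a-(1-2/\alpha)f$. As $\Phi$ vanishes at the beginning and at the end, summing over the requests proves the theorem. □

For the remaining upper bounds the order is random. Let $C_j$ be the cost of a cheapest perfect matching between $r_1,\dots,r_j$ and the $j$ servers that the algorithm has used for them. Thus $C_0=0$ and $C_n=\mathsf{OPT}$. For a free server $s$, let $\Delta_j(s)$ be the value that $C_j-C_{j-1}$ takes if $r_j$ is assigned to $s$. These values can be computed online in polynomial time. Adding the edge $(r_j,s)$ to the previous matching shows that
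$$\Delta_j(s)\le d(r_j,s). \tag{2}$$
We write $u_j=n-j+1$.

**Lemma 2.** *For every online algorithm in the random order model and every $j$, there are a free server $t_j$ and numbers $a_j,b_j\ge0$, determined by the instance, the first $j-1$ steps and $r_j$, such that*
$$
d(r_j,t_j)\le a_j+b_j,\qquad \Delta_j(t_j)\le a_j-b_j,\qquad
\mathbf E[a_j]\le\frac{\mathsf{OPT}}{u_j},\qquad \mathbf E[b_j]\le\frac{\mathbf E[C_{j-1}]}{u_j}.
$$

**Proof.** Condition on the first $j-1$ steps. Let $M$ be a matching that attains $C_{j-1}$, and let $M^*$ be an optimal matching of the whole instance. In the multigraph formed by $M$ and $M^*$, the outstanding requests and the free servers have degree one, and all other vertices have degree two. Hence each of the $u_j$ outstanding requests starts an alternating path that ends at a free server, and these paths are disjoint.

Let $t_j$ be the end of the path starting at $r_j$. Let $a_j$ and $b_j$ be the total lengths of its edges from $M^*$ and from $M$, respectively. The first inequality is the triangle inequality. The second follows by augmenting $M$ along the path. The last two hold because the paths are disjoint and $r_j$ is uniform among the outstanding requests. □

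The algorithms below do not need to know $t_j$, $a_j$ or $b_j$. We put $\ell_j=a_j+b_j$ and note that $\delta_j\le\ell_j$.

**Theorem 2.** *Let $1\le\alpha\le2$ and $\gamma=\gamma(\alpha)$. In the random order model there is an $\alpha$-greedy algorithm with competitive ratio at most $17n^\gamma/\gamma^2$ if $\alpha<2$, and at most $5H_n^{3/2}$ if $\alpha=2$.*

**Proof.** Among all distributions on the free servers with expected distance at most $\alpha\delta_j$ from $r_j$, the algorithm samples from one that minimizes the expectation of $\Delta_j$. Such a distribution is found by solving a linear program.

By Lemma 1, one feasible distribution takes $t_j$ with probability $q$ and a nearest server otherwise, where $q$ belongs to $(\delta_j,\ell_j)$. Let $g_j$ be the corresponding value of $g$. By (2) and Lemma 2, the expectation of $\Delta_j$ under this distribution is at most $q(a_j-b_j)+(1-q)\delta_j=g_j+2qa_j$. Therefore
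$$\mathbf E[C_j-C_{j-1}]\le\mathbf E[g_j]+2\,\mathsf{OPT}/u_j. \tag{3}$$
Let $Z_j=\mathbf E[C_j]+\mathsf{OPT}$. Then $\mathbf E[\ell_j]\le Z_{j-1}/u_j$, and Lemma 1(b) gives
$$Z_j\le(1+\gamma/u_j)Z_{j-1}+2\,\mathsf{OPT}/u_j. \tag{4}$$

Suppose that $\alpha<2$, so that $0<\gamma\le1$. Let $P_j=\prod_{i\le j}(1+\gamma/u_i)$. By (4), the quantity $Z_j+2\,\mathsf{OPT}/\gamma$ grows by a factor of at most $1+\gamma/u_j$ in step $j$. Hence $Z_j\le(3/\gamma)P_j\,\mathsf{OPT}$. Using $P_{j-1}/u_j=(P_j-P_{j-1})/\gamma$ and $P_n\le e^{\gamma H_n}\le en^\gamma$, we bound the expected cost by
$$
\alpha\sum_{j=1}^n\mathbf E[\ell_j]\le\frac{6}{\gamma^2}P_n\,\mathsf{OPT}\le\frac{17n^\gamma}{\gamma^2}\,\mathsf{OPT}.
$$

Now suppose that $\alpha=2$, so that $\gamma=0$. Then (4) gives $Z_j\le3H_n\mathsf{OPT}$, and thus $\sum_j\mathbf E[\ell_j]\le3H_n^2\mathsf{OPT}$. Summing (3) and using Lemma 1(c) gives $\sum_j\mathbf E[\delta_j^2/\ell_j]\le2H_n\mathsf{OPT}$. By the Cauchy–Schwarz inequality, the expected cost is at most
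$$2\sum_{j=1}^n\mathbf E[\delta_j]\le2\sqrt{2H_n\cdot3H_n^2}\;\mathsf{OPT}\le5H_n^{3/2}\,\mathsf{OPT}.\qquad\square$$

We turn to the strict requirement.

**Theorem 3.** *Let $\alpha\ge1$. In the random order model there is a deterministic strictly $\alpha$-greedy algorithm with competitive ratio at most $2\alpha(e^{H_n/\alpha}-1)-1$.*

**Proof.** Among the free servers $s$ with $d(r_j,s)\le\alpha\delta_j$, the algorithm chooses one that minimizes $\frac12(\Delta_j(s)+d(r_j,s))$. Let $v_j$ be the minimum.

If $\ell_j\le\alpha\delta_j$, then $t_j$ is a candidate, and $v_j\le a_j$. Otherwise a nearest server and (2) give $v_j\le\delta_j<\ell_j/\alpha$. In both cases $v_j\le a_j+b_j/\alpha$.

Let $V_j=\mathbf E[v_1+\dots+v_j]$. By (2) we have $\mathbf E[C_j]\le V_j$, so Lemma 2 yields
$$V_j+\alpha\,\mathsf{OPT}\le\Big(1+\frac1{\alpha u_j}\Big)\big(V_{j-1}+\alpha\,\mathsf{OPT}\big).$$
Hence $V_n\le\alpha(e^{H_n/\alpha}-1)\mathsf{OPT}$. Since $C_n=\mathsf{OPT}$, the expected cost equals $2V_n-\mathsf{OPT}$. □

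As $\alpha\to\infty$, this bound tends to $2H_n-1$, the optimal ratio of [13].

## 3. Lower bounds on the performance of approximately greedy algorithms

Both lower bounds use the following instances on the line. For $x>0$ and $i=0,\dots,k$, *site* $i$ is the point $p_i=(1+x)^i$ and has $n_i$ requests. Each site $i\ge1$ also has $n_i$ servers. Site $0$ has no servers, and the remaining $n_0$ servers are at the origin. Matching site $0$ to the origin shows that $\mathsf{OPT}\le n_0$.

A site is *open* while it has a free server and *closed* afterwards. Site $0$ is closed from the start. An $\alpha$-greedy algorithm must serve a request at an open site at that same site. We call the assignment of a request at a closed site a *move*.

At any moment between two assignments, let $c_i$ be the number of requests of site $i$ that are not yet matched. Let the *deficit* $D_i$ be $c_i$ minus the number of free servers at site $i$. Initially $D_i=0$ for $i\ge1$. Only moves change the deficits: a move into site $i$ raises $D_i$ by one, and a move out of it lowers $D_i$ by one. The latter happens only at a closed site, where $D_i=c_i$. As there are always equally many free servers and unmatched requests,
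$$
D_i\ge0\ \text{ for all } i,\qquad \sum_{i=0}^kD_i=\text{number of free servers at the origin}. \tag{5}
$$

We begin with $n_0=1$.

**Theorem 4.** *Consider either a strictly $\alpha$-greedy algorithm with $\alpha\ge1$, and let $\eta=1/\alpha$, or an $\alpha$-greedy algorithm with $1<\alpha<2$, and let $\eta=\gamma(\alpha)$. For every integer $m\ge2$, its competitive ratio on the line in the random order model is at least*
$$\big((1+\eta)(1-1/m)\big)^{\lfloor\log_mn\rfloor}.$$
*In particular, it is at least $\frac12n^{\eta/(3\ln(5/\eta))}$. For adversarial orders it is at least $(1+\eta)^{n-1}$.*

**Proof.** Let $n_0=1$. Call an order *monotone* if the last requests of sites $0,1,\dots,k$ arrive in this sequence, and fix a monotone order.

Consider the moment before a move from a site $i<k$. By (5), we have $c_i=D_i=1$ and $D_{i+1}=0$. So the request is the last one of site $i$. Site $i+1$ still has an unmatched request and is therefore open. The nearest free server is thus at a distance $\delta\le xp_i$, whereas the origin is at distance $p_i$.

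For a strictly $\alpha$-greedy algorithm we take $x<1/\alpha$. The move then goes to the origin with probability $q=0$.

For an $\alpha$-greedy algorithm we take $x=1-\sqrt{(2\alpha-2)/\alpha}$. The move goes to the origin with conditional probability at most
$$\frac{(\alpha-1)\delta}{p_i-\delta}\le q:=\frac{(\alpha-1)x}{1-x}.$$
For this $x$, the expression in (1) equals $\gamma(\alpha)$, that is, $(1-q)(1+x)=1+\gamma(\alpha)$.

With probability at least $(1-q)^k$, no request from sites $0,\dots,k-1$ goes to the origin. The server at the origin is then used by a request from site $k$. So the expected cost is at least $((1-q)(1+x))^k$. This equals $(1+\eta)^k$ in the second case, and tends to $(1+\eta)^k$ as $x\uparrow1/\alpha$ in the first. Taking all $n_i=1$ proves the adversarial bound.

For random arrivals, let $k=\lfloor\log_mn\rfloor$, which we may assume to be positive. Let $n_i=(m-1)m^{i-1}$ for $1\le i<k$, and $n_k=n-m^{k-1}$. Whatever the relative order of the requests of sites $0,\dots,i-1$, the last request among those of sites $0,\dots,i$ belongs to site $i$ with probability $n_i/(n_0+\dots+n_i)\ge1-1/m$. Hence the order is monotone with probability at least $(1-1/m)^k$, which proves the first bound.

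Finally, $m=\lceil4/\eta\rceil\le5/\eta$ gives $(1+\eta)(1-1/m)\ge1+\eta/2\ge e^{\eta/3}$, and the second bound follows. □

For $\alpha=1$ and $m=4$ we recover the exponent $0.292$ of [4,8]. Together with Theorem 1 and [3], Theorem 4 also locates the threshold for an oblivious adversary who controls the order: the best ratio is exponential for fixed $\alpha<2$ and $O(\log^2n)$ for fixed $\alpha>2$.

For random arrivals, Theorem 4 misses the exponent of Theorem 2 by a factor of order $\log(1/\gamma)$, because the groups must grow quickly to make a monotone order likely enough. To remove this factor, we let the groups grow at a constant rate and make $n_0$ large. The algorithm then has a new option. It can jump over open sites in order to save them for cheap leftward moves later. The main step is to show that the jumps cost as much as the leftward moves save, up to a negligible error.

**Theorem 5.** *Let $1\le\alpha<2$. In the random order model, every $\alpha$-greedy algorithm has competitive ratio $\Omega\big(n^{(2-\alpha)^2/1700}\big)$ on the line. The implied constant is absolute.*

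**Proof.** We may assume that $n$ exceeds a suitable absolute constant. Let $k$ be the largest integer with $2\cdot64^k\le n$, and put
$$\theta=2-\alpha,\qquad x=\theta/200,\qquad N=8^k,\qquad L=36\ln n .$$
Let $n_i=8^iN$ for $0\le i<k$, and let site $k$ hold all other requests. Then $n_k\ge8^kN$ and $\mathsf{OPT}\le N$.

Call an order *regular* if at every moment
$$c_i\le2\cdot8^{i-j}c_j+L\qquad\text{for all }0\le i\le j\le k. \tag{6}$$
We first check that the order is regular with probability at least $1/2$. After a fixed number of arrivals, $c_i$ is hypergeometric, and the means satisfy $\mu_i\le8^{i-j}\mu_j$ for $i\le j$. Sampling without replacement gives a continuous convex function of the sum at most the expectation that it has under sampling with replacement [10, Theorem 4]. Hence $\mathbf E[e^{\lambda c_i}]\le\exp(\mu_i(e^\lambda-1))$ for all real $\lambda$. Markov's inequality with $\lambda=\pm1/4$ shows that each of the events
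$$c_i>\tfrac43\mu_i+\tfrac L3\qquad\text{and}\qquad c_i<\tfrac23\mu_i-\tfrac L3$$
has probability at most $e^{-L/12}=n^{-3}$. By a union bound over all sites and moments, with probability at least $1/2$ none of these events occurs, and then (6) holds.

From now on we fix a regular order, and expectations refer to the algorithm's random choices. Let $h_i$ be the total number of moves out of site $i$. It equals $c_i$ at the moment when site $i$ closes. At any moment, the cost still to be paid is at least the sum of the positions of the unmatched requests minus that of the free servers, which is $\sum_iD_ip_i$. Applying this when site $k$ closes and using (5), we obtain
$$\text{total cost}\ge p_kh_k. \tag{7}$$
It remains to bound $\mathbf E[h_k]$ from below.

Give each point $p\ge0$ the weight $p^{\alpha/2}$, and let $w_i=p_i^{\alpha/2}$. For a move from site $i$ to the point $p$, made when the nearest free server is at distance $\delta$, write
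$$z=p/p_i-1,\qquad \xi=\delta/p_i,\qquad \varphi(z)=(1+z)^{\alpha/2}-1 .$$
We have $|z|\ge\xi\ge x/(1+x)$. By (5) the origin has a free server whenever a move is made, so $\xi\le1$. The total weight of the servers is that of the requests minus $N$. In every run, therefore,
$$\sum_{\text{moves}}w_i\,\varphi(z)=-N, \tag{8}$$
where $i$ denotes the site that the move leaves.

Let $\chi$ be the indicator of $-1<z<0$, that is, of a leftward move to a site. Every move satisfies
$$
\varphi(z)+|z|\ge\Big(1+\frac\alpha2\Big)\xi-\frac{\xi^2}2+(z-\xi)^+-2\xi|z|-2\chi|z| .
$$
Indeed, for $z\ge\xi$ this follows from $\varphi(z)\ge\varphi(\xi)\ge\frac\alpha2\ln(1+\xi)\ge\frac\alpha2\xi-\frac{\xi^2}{2}$. For $z\le-\xi$, the left side is nonnegative because $(1+z)^{\alpha/2}\ge1+z$. The right side is nonpositive because one of its last two terms is at most $-2\xi$.

Whether the next assignment is a move is determined by the past, and so are $i$ and $\xi$. The conditional expectation of $|z|$ is at most $\alpha\xi\le2\xi$. Multiplying the last inequality by $w_i$, taking expectations and summing, we obtain from (8) that
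$$-N\ge\mathbf E[T_1+T_2], \tag{9}$$
where
$$
T_1=\sum_{\text{moves}}w_i\Big(\frac\theta2\xi-5\xi^2\Big),\qquad
T_2=\sum_{\text{moves}}w_i\big((z-\xi)^+-2\chi|z|\big).
$$
We bound both sums in every run.

*Claim 1: $T_1\ge-15w_kh_k-15k^2Lw_k$.*

Say that a move from site $i$ has type $(i,j)$ if $j$ is the largest index such that sites $i,\dots,j$ are all closed just before the move. All moves of this type occur after site $j$ closes. By (6) at that moment, their number is at most $2\cdot8^{i-j}h_j+L$. If $j<k$, then site $j+1$ is open before such a move, and
$$\xi\le\min\{1,(1+x)^{j-i+1}-1\}\le2(j-i+1)x .$$
For $j=k$, and for the additive terms $L$, we use $\xi\le1$. There are at most $3k^2$ types, and $w_i\le w_j\le w_k$. With $W=\sum_jw_jh_j$, we get
$$
\begin{aligned}
\sum_{\text{moves}}w_i\xi^2
&\le8x^2W\sum_{t\ge0}\frac{(t+1)^2}{8^t}+2w_kh_k\sum_{t\ge0}\frac1{8^t}+3k^2Lw_k\\
&\le16x^2W+3w_kh_k+3k^2Lw_k .
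\end{aligned}
$$
On the other hand, $\theta=200x$ gives
$$\sum_{\text{moves}}w_i\frac\theta2\xi\ge\frac{100x^2}{1+x}W\ge80x^2W,$$
and Claim 1 follows.

*Claim 2: $T_2\ge-k^2Lw_k$.*

Let $\sigma_j$ be the number of moves that go from a site left of $j$ to a site right of $j$ while $j$ is open. Consider a rightward move from site $i$ to the point $p$, and let $J$ be the set of open sites strictly between them. If $J\ne\emptyset$, then $\delta\le p_{\min J}-p_i$, and so
$$p_i(z-\xi)\ge p-p_{\min J}\ge\sum_{j\in J}(p_{j+1}-p_j)=x\sum_{j\in J}p_j .$$
Since $w_i/p_i\ge w_j/p_j$ for $j>i$, it follows that
$$\sum_{\text{moves}}w_i(z-\xi)^+\ge x\sum_j\sigma_jw_j. \tag{10}$$

Next fix $1\le j<i\le k$, suppose that there is a move from $i$ to $j$, and consider the moment before the first one. Site $j$ is open, so no move has left it. The sum $D_{j+1}+\dots+D_k$ was initially zero and has so far been increased only by moves counted in $\sigma_j$. As site $i$ is closed, (5) gives $c_i=D_i\le\sigma_j$. By (5) and (6), the number of free servers at site $j$ is at most
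$$c_j\le2\cdot8^{j-i}\sigma_j+L .$$
This bounds the total number of moves from $i$ to $j$. For each of them, $|z|=1-(1+x)^{j-i}\le\min\{1,(i-j)x\}$, and hence
$$2w_i|z|\le\min\big\{2w_k,\ 2x(i-j)(1+x)^{i-j}w_j\big\}.$$
There are at most $k^2/2$ pairs $(i,j)$, and $(1+x)/8\le1/6$. Therefore
$$
\sum_{\text{moves}}2w_i\chi|z|\le4x\sum_j\sigma_jw_j\sum_{t\ge1}\frac t{6^t}+k^2Lw_k
=\frac{24}{25}\,x\sum_j\sigma_jw_j+k^2Lw_k .
$$
Together with (10), this proves Claim 2.

By (9) and the two claims,
$$N\le15w_k\mathbf E[h_k]+16k^2Lw_k .$$
Since $L=O(k)$, $w_k\le2^k$ and $N=8^k$, the last term is at most $N/2$ once $n$ exceeds an absolute constant. Thus $\mathbf E[h_k]\ge N/(30w_k)$. By (7), the expected cost on every regular order is at least $Np_k^{\theta/2}/30$.

At least half of all orders are regular, and $\mathsf{OPT}\le N$. Using $\ln(1+x)\ge0.99x$ and $n<128\cdot64^k$, we conclude that the competitive ratio is at least
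$$
\frac{(1+x)^{k\theta/2}}{60}\ge\frac{(64^k)^{\theta^2/1700}}{60}\ge\frac1{60}\Big(\frac n{128}\Big)^{\theta^2/1700}.\qquad\square
$$
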